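\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{ON THE RANGE OF UNIVERSALITY OF THE SMOOTHED EIGENVALUE DENSITY
OF RANDOM MATRICES WITH DEPENDENT ENTRIES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $N\times N$ matrices $N^{-1}\sum_{\mu\le m}\xi_\mu\xi_\mu^T$,
$m/N\to c>0$, built from independent isotropic real vectors whose coordinates
may be dependent. We assume only that $\Var(\xi_\mu^TA\xi_\mu)\le K\Tr A^2$ for
symmetric $A$. We prove the universal central limit theorem for the eigenvalue
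density smoothed on a scale $\eta$ in the bulk, provided $K\eta^2\to0$ and
$K^6/(N\eta)\to0$. For bounded $K$ this is the whole range
$N^{-1}\ll\eta\ll1$. An example shows that the first condition cannot be relaxed.
\end{abstract}

A guiding idea of random matrix theory since Wigner \cite{W} and Dyson \cite{D}
is that, over short spectral distances, the fluctuations of eigenvalues forget
the probability distribution of the ensemble. One may ask how short the distance
has to be, and how much dependence between the entries is allowed.

Let $H$ be a real symmetric $N\times N$ matrix and $g_N(z)=N^{-1}\Tr(H-z)^{-1}$.
The spectrum in a window of width $\eta$ around a point $\lambda$ is described by
the smoothed density and by the linear statistics
\[
R_N(\lambda)=\im g_N(\lambda+i\eta),\qquad
L_N(f)=\Tr f\big((H-\lambda)/\eta\big).\tag{1}
\]
The range $N^{-1}\ll\eta\ll1$, between the local and the global regimes, is
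called mesoscopic.

Boutet de Monvel and Khorunzhy \cite{BK} considered this regime for the ensemble
\[
H=\frac1N\sum_{\mu=1}^m\xi_\mu\xi_\mu^T,\qquad m/N\to c>0,\tag{2}
\]
with Gaussian vectors $\xi_\mu$ and $\eta=N^{-\alpha}$, $0<\alpha<1$. They
announced that $R_N$ is selfaveraging and has the same Gaussian fluctuations as
in the Wigner ensemble. The mesoscopic central limit theorem was later proved for
Wigner matrices with $4+\epsilon$ moments by He and Knowles \cite{HK}, and for
sample covariance matrices generated by independent variables by Li, Schnelli and
Xu \cite{LSX}. Erd\H os and Lee \cite{EL} recently treated Hermitian matrices
with correlated entries. They require all moments and summable cumulants, and
each entry may depend on at most $N^{1/2-\epsilon}$ others.

Our aim is to prove the theorem for (2) when all coordinates of $\xi_\mu$ may
depend on each other and no moment beyond the fourth is assumed. We suppose that
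$\xi_1,\dots,\xi_m\in\mathbb R^N$ are independent, not necessarily identically
distributed, and that
\[
\E\,\xi_\mu\xi_\mu^T=I,\qquad
\Var(\xi_\mu^TA\xi_\mu)\le K\Tr A^2\quad\text{for all real symmetric }A.\tag{3}
\]
The number $K=K_N\ge2$ may grow with $N$. The inequality in (3) is the
second-order correlation condition of \cite{BCG}. The Marchenko--Pastur density
\cite{MP} is
\[
\varrho_c(\lambda)=\frac{\sqrt{4c-(\lambda-1-c)^2}}{2\pi\lambda},\qquad
\lambda\in\Lambda_c=\big((1-\sqrt c)^2,(1+\sqrt c)^2\big).\tag{4}
\]
We write $g(z)$ for the Stieltjes transform of the Marchenko--Pastur law with
parameter $m/N$. The first statement is preparatory, and the main result is the
second.

\head{Theorem 1.} {\it Let (3) hold and $\lambda\in\Lambda_c$. If $\eta\to0$ and
$N\eta/(K+\log^2N)\to\infty$, then $R_N(\lambda)\to\pi\varrho_c(\lambda)$ with
probability 1.}

\head{Theorem 2.} {\it Let (3) hold, let $\lambda=\lambda_N$ converge to a point
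of $\Lambda_c$, and suppose that
\[
K\eta^2\to0,\qquad K^6/(N\eta)\to0.\tag{5}
\]

(a) The finite-dimensional distributions of
\[
\Gamma_N(v)=N\eta\,[g_N(\lambda+\eta v)-\E g_N(\lambda+\eta v)],\qquad\im v>0,
\]
converge to those of the centred Gaussian function $\Gamma$ with
\[
\E\,\Gamma(v)\overline{\Gamma(\tilde v)}=-\frac2{(v-\bar{\tilde v})^2},\qquad
\E\,\Gamma(v)\Gamma(\tilde v)=0.\tag{6}
\]

(b) For every real $f\in C_c^2(\mathbb R)$, the variable $L_N(f)-\E L_N(f)$
converges in distribution to the centred Gaussian law with variance
\[
V(f)=\frac1{2\pi^2}\iint\Big(\frac{f(t)-f(t')}{t-t'}\Big)^2dt\,dt'.\tag{7}
\]

(c) If also $K\eta\to0$, the expectations in (a) and (b) may be replaced by
$g(\lambda+\eta v)$ and $N\eta\int f(t)\varrho_{m/N}(\lambda+\eta t)\,dt$.}

\head{Theorem 3.} {\it Let $\lambda\in\Lambda_c$, $\gamma>0$, $\eta\to0$ and
$N\eta^2\to\infty$. There are vectors satisfying (3) with $K\eta^2\to\gamma$ such
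that, for every real $f\in C_c^2(\mathbb R)$, the variable $L_N(f)$ converges in
distribution, after a nonrandom centring, to the centred Gaussian law with
variance
\[
V(f)+c\gamma\Big(\frac{\partial\varrho_c(\lambda)}{\partial c}
\int f(t)\,dt\Big)^2.
\]
This exceeds $V(f)$ whenever $\lambda\ne c-1$ and $\int f\ne0$.}

\medskip\noindent{\it Remark.} By (6), the limiting covariance of the variables
$N\eta R_N(\lambda+t\eta)$ is
\[
C(t,t')=\frac{4-(t-t')^2}{[4+(t-t')^2]^2}.\tag{8}
\]
Thus Theorem 2 of \cite{BK} is the case of Gaussian vectors ($K=2$) and
$\eta=N^{-\alpha}$.

\medskip
Let us comment on these statements. For bounded $K$, conditions (5) say only that
$\eta\to0$ and $N\eta\to\infty$, at any rate. This covers vectors with four-wise
independent standardized coordinates and bounded fourth moments, and isotropic
vectors with a bounded Poincar\'e constant. It also covers all isotropic
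log-concave vectors, for which Letwin \cite{L} proved (3) with $K=8$. The earlier
bound $K\le C\log N$, which follows from \cite{Kl}, already suffices for
$\eta=N^{-\alpha}$, $0<\alpha<1$.

For vectors of this kind, local laws were obtained in \cite{FMPW,MM} under the
stronger assumption that quadratic forms concentrate with overwhelming
probability. Gaussian fluctuations in the global regime were obtained in
\cite{GLPP} under additional conditions on the vectors. We know of no earlier
mesoscopic central limit theorem for this class.

If $K=N^{\varkappa}$ with $0<\varkappa<2/13$ and $\eta=N^{-\alpha}$, Theorem 2
gives universality for $\varkappa/2<\alpha<1-6\varkappa$. By Theorem 3 it fails in
the class (3) for $0<\alpha\le\varkappa/2$ and $\lambda\neq c-1$. So $K^{-1/2}$ is
the scale below which the whole class becomes universal. A transition of the same
nature was found by He \cite{He} for sparse matrices with independent entries. The
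exponent 6 in (5) comes from our estimates, and we do not claim that it is
optimal. We also do not treat the spectral edges or non-scalar covariances, which
\cite{LSX} covers for independent variables.

We now turn to the method. We add the terms of (2) one at a time and move the
spectral parameter along a characteristic, so that the resolvent is almost a
martingale. Characteristics were used for this ensemble already in \cite{MP}. The
martingale point of view follows von Soosten and Warzel \cite{SW}, and Huang and
Landon \cite{HL} used characteristics for the mesoscopic fluctuations of Dyson
Brownian motion. The martingale of quadratic forms that carries the fluctuations
is akin to that of Bai and Silverstein \cite{BS}.

Two further steps are needed under (3). First, the variance of this martingale
contains the fourth cumulant of $\xi_\mu$. Its contribution is a priori as large
as the universal one, even for bounded $K$. We follow it along the characteristic
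and find that the resulting chain of relations closes at the second link
(Lemma 3). Second, there are no higher moments to provide the Lindeberg condition.
We show that the heavy part of each quadratic form comes from a polynomial of
degree one in the matrix, which does not feel the scale $\eta$ (Lemma 4).

\head{Notation.} Put $x_\mu=N^{-1/2}\xi_\mu$ and
$H_k=\sum_{\mu\le k}x_\mu x_\mu^T$. Let $\E_k$ be the expectation given
$\mathcal F_k=\sigma(x_1,\dots,x_k)$. We write $\la A\ra=N^{-1}\Tr A$, and
$\|A\|$, $\|A\|_2$, $\|A\|_1$ for the operator, Hilbert--Schmidt and trace norms.
The symbol $O_1(t)$ denotes a matrix of trace norm at most $Ct$, and $O_{\E}(t)$ a
random variable whose modulus has expectation at most $Ct$.

Let $x,w$ be two different vectors among the $x_\mu$. For nonrandom complex $A$
and $e\in\mathbb C^N$, (3) gives
\[
\E|x^TAx-\la A\ra|^2\le KN^{-2}\|A\|_2^2,\qquad
\E|e^Tx|^4\le2KN^{-2}|e|^4.\tag{9}
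\]
By the singular value decomposition,
\[
\|x^TAx\|_{L^2}+\|x^TAw\|_{L^4}\le C\sqrt K\,N^{-1}\|A\|_1.\tag{10}
\]
If $K\le N$, then also $\E(x^Tw)^4\le4K/N^2$ and
$\E|x^TAx|^2\le2\|A\|_2^2/N$.

Fix a compact interval $\mathcal I\subset\Lambda_c$ and a finite set
$\Omega\subset\mathbb C\setminus\mathbb R$ closed under conjugation. We consider
$0<\eta\le1$ and $\lambda$ such that the points $\lambda+\eta v$, $v\in\Omega$,
have real parts in $\mathcal I$. Throughout, $N$ is large, and constants depend
only on $c,\mathcal I,\Omega$. For $0\le k\le m$ set
\[
r=N\eta,\quad r_k=r+m-k,\quad\eta_k=r_k/N,\quad
\theta_k=(K/r_k)^{1/2},\quad\eps_k=K^3r_k^{-1/2},\quad\eps=\eps_m .
\]
We often use $\sum_{j<k}r_j^{-p}\le C_pr_k^{1-p}$ for $p>1$.

For nonreal $s$ define
\begin{gather*}
\beta=\frac1{1+s},\qquad\sigma=\beta s,\qquad z_k(s)=-\frac1s+\frac{k\beta}N,\\
G_k(s)=(H_k-z_k(s))^{-1},\qquad a_k(s)=\la G_k(s)\ra-s .
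\end{gather*}
Then $G_0=sI$, and $z_m(g(z))=z$ is the Marchenko--Pastur equation. A prime on a
function of $s$ denotes its derivative.

The points $s_v=g(\lambda+\eta v)$ lie in a fixed compact subset of
$\mathbb C\setminus\mathbb R$. Since
$z_k(s_v)=\lambda+\eta v-(m-k)\beta/N$, we have $|\im z_k(s_v)|\asymp\eta_k$. The
derivative $z_k'=s^{-2}-k\beta^2/N$ has no nonreal zeros. Let $D_k$ be the union
of the closed discs of radius $c_0\eta_k$ centred at the $s_v$. For a small
constant $c_0$ we have $|\im z_k|\asymp\eta_k$ and $|z_k'|\asymp1$ on $D_k$. Note
that $D_{k+1}\subset D_k$.

Let $T$ be the first $k\le m$ with $\max_{D_k}|a_k|>\theta_k$, and $T=\infty$ if
there is none. Write $\one_k$ for the indicator of $\{k<T\}\in\mathcal F_k$.
Unless stated otherwise we assume $r\ge C_0K$, where $C_0\ge1$ is chosen in
Lemma 2. In particular $K\le N$. For $k<T$ and $s\in D_k$,
\[
\|G_k\|\le\frac C{\eta_k},\qquad\|G_k\|_2^2\le\frac{Cr_k}{\eta_k^2},\qquad
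|\la G_k^2\ra|\le C\Big(1+\frac{\theta_k^{1/2}}{\eta_k}\Big).\tag{11}
\]
The second bound follows from $\|G_k\|_2^2=N\im\la G_k\ra/\im z_k$. It implies
$|a_k''|\le C\eta_k^{-2}$. Taylor's formula on a segment of length
$c_0\eta_k\theta_k^{1/2}$ in $D_k$ then gives $|a_k'|\le C\theta_k^{1/2}/\eta_k$.
Since $z_k'\la G_k^2\ra=1+a_k'$, the third bound follows.

\head{Lemma 1.} {\it Let $k<\min(T,m)$ and $s\in D_{k+1}$. Put
$W_k=x_{k+1}x_{k+1}^T-I/N$ and define $\mathcal R_k$ by
$\Delta_k:=G_{k+1}-G_k=-\beta G_kW_kG_k+\mathcal R_k$. Then, for any
$\mathcal F_k$-measurable matrix $B$,
\begin{gather*}
\|\Delta_k\|_1\le C/\eta_k,\qquad
\E_k\|\mathcal R_k\|_1^2\le C\theta_k^2/\eta_k^2,\tag{12}\\
\E_k\Delta_k=\beta^2a_kG_k^2/N+O_1(\theta_k^2/\eta_k),\tag{13}\\
\E_k|\Tr B\Delta_k|^2\le C\|B\|^2\theta_k^2/\eta_k^2.\tag{14}
\end{gather*}}

\noindent{\it Proof.} Write $w=x_{k+1}$, $G=G_k$, $q=w^TGw$ and
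$\hat G=(H_{k+1}-z_k)^{-1}$. Then
\[
\hat G=G-\frac{Gww^TG}{1+q},\qquad G_{k+1}=\hat G+\frac\beta NG_{k+1}\hat G .
\]
Since $\im q=|Gw|^2\im z_k$, every $w$ satisfies
\[
|Gw|^2/|1+q|\le C/\eta_k.\tag{15}
\]
Hence $\|\hat G-G\|_1\le C/\eta_k$. Therefore $\|\hat G\|_2$ and
$\|G_{k+1}\|_2\le(1+C/r_k)\|\hat G\|_2$ are $O(\sqrt{r_k}/\eta_k)$. This gives the
first bound in (12), and also $G_{k+1}\hat G-G^2=O_1(\eta_k^{-2})$. Using (15)
again,
\[
\mathcal R_k=\frac{\beta(q-s)}{1+q}Gww^TG+O_1\Big(\frac1{r_k\eta_k}\Big)
=\beta^2(q-s)Gww^TG+O_1\Big(\frac{|q-s|^2+r_k^{-1}}{\eta_k}\Big).
\]
By (9) and (11), $\E_k|q-s|^2\le C\theta_k^2$. So the first expression for
$\mathcal R_k$ completes the proof of (12).

Next, $\E_k(q-s)ww^T=a_kI/N+A$, where $\Tr AB$ is the conditional covariance of
$q$ and $w^TBw$. By (9) and duality, $\|A\|_2\le C\theta_k\sqrt K/N$. Thus
$\|GAG\|_1\le\|G\|\|A\|_2\|G\|_2\le C\theta_k^2/\eta_k$, and the second expression
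gives (13). Finally, (14) follows from (12) and
$\E_k|\Tr BGW_kG|^2\le KN^{-2}\|GBG\|_2^2$. \hfill$\square$

\head{Lemma 2.} {\it If $C_0$ is large enough, then for $s\in D_k$
\[
\PP(T\le m)\le Ce^{-\sqrt r/C},\qquad
\|\one_k\,a_k(s)\|_{L^4}\le CK/r_k.\tag{16}
\]
Moreover, without any restriction on $r$ and $K$,
\[
\|r\,a_m(s_v)\|_{L^2}\le C(r+K),\qquad\E|r\,a_m(s_v)|\le CK.\tag{17}
\]}

\noindent{\it Proof.} Fix $k$ and $s\in D_k$. The martingale
$m_l=\sum_{j<l}\one_j(\Tr\Delta_j-\E_j\Tr\Delta_j)$, $l\le k$, has increments at
most $C/\eta_k$. By (14) its predictable variation is at most $CK/\eta_k^2$.
Freedman's inequality \cite{F} bounds the probability that a real martingale with
increments at most $a$ and predictable variation at most $b^2$ reaches $\pm t$ by
$2\exp(-t^2/(2b^2+2at))$. Hence
\[
\PP\big(\max_{l\le k}|m_l|>t/\eta_k\big)\le4e^{-t/C},\qquad t\ge K.
\]
By (11) and (13), for $l\le\min(k,T)$,
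\[
N|a_l|\le|m_l|+\frac{CK}{\eta_k}
+C\sum_{j<l}\Big(\frac1N+\frac{\theta_j^{1/2}}{r_j}\Big)N|a_j| .
\]
The coefficients in the last sum have a bounded total. By Gronwall's lemma there
is $C_1$ such that
\[
\PP\big(k\le T,\ |a_k(s)|>t/r_k\big)\le4e^{-t/C},\qquad t\ge C_1K .
\]
This proves the second bound in (16).

Put $C_0=\max(1,4C_1^2)$, so that $t=r_k\theta_k/2$ is admissible. On $\{k\le T\}$
we have $|a_k'|\le C/\eta_k$ on $D_k$, by (11) and (12) at time $k-1$. A union
bound over a net in $D_k$ of mesh $\theta_k\eta_k/C$, which has at most $Cr_k$
points, gives $\PP(T=k)\le Cr_ke^{-\sqrt{r_k}/C}$. Summation over $k$ completes
the proof of (16).

For real $\lambda'$, the function $y|g_N(\lambda'+iy)|$ of $y>0$ is bounded by 1.
It is nondecreasing, because $|\partial_yg_N|\le\im g_N/y$. We apply (16) on the
scale $t/N$, with $\Omega=\{\pm i\}$, and obtain
\[
\PP\big(r|g_N(\lambda+\eta v)|>Ct\big)\le Ce^{-\sqrt t/C},\qquad
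t\ge C(r+K).
\]
For $t>N$ this is trivial. The first bound in (17) follows. It implies the second
when $r<C_0K$. When $r\ge C_0K$, we use (16) on $\{T>m\}$ and the Schwarz
inequality on $\{T\le m\}$. \hfill$\square$

\head{Proof of Theorem 1.} Take $\Omega=\{\pm i\}$. On $\{T>m\}$ we have
$|g_N-g|\le\theta_m\to0$ at $\lambda+i\eta$. The probabilities in (16) are
summable in $N$, and the Borel--Cantelli lemma applies. \hfill$\square$

\medskip
We record two consequences. By (11), (13) and (16), for $s\in D_{j+1}$,
\[
\big\|\one_j\|\E_j\Delta_j\|_1\big\|_{L^4}\le C\theta_j^2/\eta_j.\tag{18}
\]
Together with (14), this shows that if $s\in D_k$ and the $B_j$ are
$\mathcal F_j$-measurable with $\one_j\|B_j\|\le L$ for $j<k$, then
\[
\sum_{j<k}\one_j\Tr B_j\Delta_j=O_{\E}(LK/\eta_k).\tag{19}
\]

The fluctuations will be carried by the variables
\[
\zeta_k(s)=\beta\big(x_{k+1}^TG_kx_{k+1}-s\big),\qquad\E_k\zeta_k=\beta a_k .
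\]
A tilde marks a quantity evaluated at a second point $\tilde s$. The conditional
covariance $\Cov_k$ is taken without complex conjugation.

\head{Lemma 3.} {\it There are nonrandom numbers
$\alpha_{k1},\alpha_{k2}=O(K/N)$ such that, for $k<m$ and $s,\tilde s\in D_k$,
\[
\Cov_k(\zeta_k,\tilde\zeta_k)=\frac{2\beta\tilde\beta}N\la G_k\tilde G_k\ra
+d_k(s,\tilde s)+e_k(s,\tilde s),\tag{20}
\]
where $d_k=\alpha_{k1}\sigma\tilde\sigma+\alpha_{k2}\sigma^2\tilde\sigma^2$ and
$\one_ke_k=O_{\E}(\eps_k/r_k)$.}

\medskip\noindent{\it Proof.} Consider the completely symmetric tensors
\[
\kappa_\mu(a,b,c,d)=\E\,\xi_\mu(a)\xi_\mu(b)\xi_\mu(c)\xi_\mu(d)
-\delta_{ab}\delta_{cd}-\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc}.
\]
We regard $\kappa_\mu$ as an $N^2\times N^2$ matrix, and as a bilinear form
$\kappa_\mu(A,B)$ on matrices. Let $\Pi$ be the projection onto symmetric
matrices. Then $\kappa_\mu+2\Pi$ is the covariance matrix of $\xi_\mu\xi_\mu^T$.
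It is nonnegative, of norm at most $K$, and of trace at most
$\E|\xi_\mu|^4\le2N^2$. Hence
\[
\|\kappa_\mu\|\le K,\qquad\|\kappa_\mu\|_2^2\le CKN^2 .
\]
Write $\kappa=\kappa_{k+1}$. The left side of (20) equals
$\beta\tilde\beta N^{-2}[2\Tr G_k\tilde G_k+\kappa(G_k,\tilde G_k)]$, so we have
to evaluate $\kappa(G_k,\tilde G_k)$.

For $\nu\le k$ introduce the form
\[
Q_\nu(A_1,\dots,A_4)=\sum\kappa(i_1,\dots,i_4)\,\kappa_\nu(j_1,\dots,j_4)
\prod_{l=1}^4A_l(i_l,j_l).
\]
It is symmetric in its four arguments, and it equals
$\Tr[\kappa(A_1\otimes A_2)\kappa_\nu(A_3\otimes A_4)^T]$. H\"older's inequality
for Schatten norms gives
\[
|Q_\nu|\le K^2\prod_l\|A_l\|_2,\qquad
|Q_\nu|\le K^2\|A_1\|_1\|A_2\|_1\|A_3\|\|A_4\|.\tag{21}
\]
Put $Q_{\nu,j}=Q_\nu(G_j,G_j,\tilde G_j,\tilde G_j)$ and expand
$Q_{\nu,j+1}-Q_{\nu,j}$ for $j<T$. The terms with one increment have the form
$\Tr B_j\Delta_j$ or $\Tr B_j\tilde\Delta_j$. By the first bound in (21) they
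have $\|B_j\|\le\|B_j\|_2\le CK^2(N/\eta_j)^{3/2}$. The terms with two or more
increments are $O(K^2\eta_j^{-4})$, by symmetry, (12) and the second bound in
(21). Thus (19) yields, for $l\le k$,
\[
\one_l\big(Q_{\nu,l}-s^2\tilde s^2\Tr\kappa\kappa_\nu\big)
=O_{\E}\big(K^3r_l^{3/2}\eta_l^{-4}\big)
=O_{\E}\big(\eps_lN^2\eta_l^{-2}\big).\tag{22}
\]

Now we write, on $\{k<T\}$,
\[
\kappa(G_k,\tilde G_k)=s\tilde s\,\kappa(I,I)+\sum_{j<k}\one_j
\big[\kappa(\Delta_j,\tilde G_j)+\kappa(G_j,\tilde\Delta_j)
+\kappa(\Delta_j,\tilde\Delta_j)\big].
\]
By (19), the first two terms in the bracket sum to
$O_{\E}(K^2\sqrt{r_k}\,\eta_k^{-2})$. The third is bounded by $CK\eta_j^{-2}$, so
replacing it by its conditional expectation changes the sum by
$O_{\E}(K\sqrt{r_k}\,\eta_k^{-2})$. By (12),
\[
\E_j\kappa(\Delta_j,\tilde\Delta_j)
=\beta\tilde\beta\,\E_j\kappa(G_jW_jG_j,\tilde G_jW_j\tilde G_j)
+O(K\theta_j\eta_j^{-2}).
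\]
Since $N^2\E W_j(a,b)W_j(c,d)=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}
+\kappa_{j+1}(a,b,c,d)$, the expectation on the right equals
\[
2N^{-2}\kappa(G_j\tilde G_j,G_j\tilde G_j)+N^{-2}Q_{j+1,j}
=O(Kr_j^{-1}\eta_j^{-2})+N^{-2}Q_{j+1,j}.
\]
We insert (22) and sum over $j<k$. All the errors together are
$O_{\E}(K^3\sqrt{r_k}\,\eta_k^{-2})=O_{\E}(\eps_kN^2/r_k)$. This proves (20) with
$\alpha_{k1}=N^{-2}\kappa(I,I)$ and
$\alpha_{k2}=N^{-4}\sum_{\nu\le k}\Tr\kappa\kappa_\nu$. \hfill$\square$

\medskip
Next we separate the heavy part of $\zeta_k$. Let $\chi_\nu$ be the indicator of
$\{|x_\nu|^2\le2\}$. With $x=x_{k+1}$, put
\begin{gather*}
H_k^\circ=\sum_{\nu\le k}\big(\chi_\nu x_\nu x_\nu^T-\E\chi_\nu x_\nu x_\nu^T\big),
\qquad P_k=|x|^2-1,\qquad J_k=x^TH_k^\circ x,\\
u_k=|P_k|+|J_k|,\qquad\zeta_k^\circ=\sigma P_k-\sigma^2J_k,\qquad
y_k=\zeta_k-\zeta_k^\circ .
\end{gather*}
Given $x$, the variable $J_k$ is a sum of independent centred terms. Hence
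$\E u_k^2\le CK/N$.

We measure tails with the function $\psi(t)=t^4/(1+t^2)\asymp\min(t^2,t^4)$. It is
convex and increasing on $[0,\infty)$, and $\psi(2t)\le16\psi(t)$.

\head{Lemma 4.} {\it If in addition $r\ge K^3$, then for $k<m$ and $s\in D_k$
\[
\E\,\one_k\psi(|y_k|)\le C\big(K^3r_k^{-2}+K^2N^{-1}r_k^{-1/2}\big).\tag{23}
\]}

\noindent{\it Proof.} We use Burkholder's inequality \cite[\S21]{B}. Let $\Phi$ be
continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2t)\le2^8\Phi(t)$. Let
$Z$ be a sum of martingale differences $Z_j$, and let $S^2$ be the sum of their
conditional variances. Then, with an absolute constant,
\[
\E\Phi(|Z|)\le C\,\E\Phi(S)+C\,\E\Phi(\max_j|Z_j|).\tag{24}
\]

Let $x=x_{k+1}$. On $\{k<T\}$ we have
\begin{gather*}
\beta^{-1}y_k=Z+\sum_{j<k}\one_jx^T\mathcal R_jx
+\beta s^2x^T\Big(H_k^\circ-\sum_{j<k}W_j\Big)x,\\
Z=-\beta\sum_{j<k}\one_j\,x^T(G_jW_jG_j-s^2W_j)x .
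\end{gather*}
The last term of $\beta^{-1}y_k$ has second moment at most
$C\sum_\nu\E(1-\chi_\nu)(x^Tx_\nu)^4\le CK^2/N^2$. Here we used (9) and the bound
$|x_\nu|^4\le4(|x_\nu|^2-1)^2$ for $|x_\nu|^2>2$. In the middle term we split
$\mathcal R_j$ into its martingale part and $\E_j\mathcal R_j=\E_j\Delta_j$. By
(10), (12) and (18), the two sums have second moments $O(K^2r_k^{-2})$ and
$O(K^3r_k^{-2})$. Since $\psi(t)\le t^2$, it remains to bound $\E\psi(|Z|)$.

Given $x$, the sum $Z$ is a martingale. Put $n_j(x)=\eta_j(|G_jx|^2+|x|^2)$. For
$j<T$, (9) and (11) show that, given $\mathcal F_j$, this variable has mean $O(1)$
and variance $O(\theta_j^2)$. By (9),
\[
S^2\le C\sum_{j<k}\one_jKr_j^{-2}n_j(x)^2\le C\theta_k^2+S_1,
\]
where $S_1\ge0$ and $\E S_1\le C\theta_k^4$. Hence $\E\psi(S)\le C\theta_k^4$.

The $j$th term of $Z$ is the centred version of
$-\beta\one_j[(x^TG_jw)^2-s^2\omega^2]$, where $w=x_{j+1}$ and $\omega=x^Tw$. Put
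$h=x^T(G_j-s)w$ and $\Phi(t)=\psi(t^2+t|\omega|)$. The bracket equals
$h^2+2sh\omega$. By Jensen's inequality,
\[
\E\psi(|Z_j|)\le C\,\E\one_j\Phi(|h|).
\]

To bound the right side we apply (24) a second time, now given $x$ and $w$. On
$\{j<T\}$ we have $h=\sum_{i<j}\one_ix^T\Delta_iw$. By (10) and (18), the sum of
the conditional means of these terms has fourth moment
$O(K^6r_j^{-4})=O(\theta_j^6)$. By (10) and (12), the largest martingale
difference has fourth moment at most $C\sum_{i<j}K^2r_i^{-4}\le C\theta_j^6$. The
conditional variance of the $i$th term is at most
\[
C\one_i\Big(Kr_i^{-2}n_i(x)n_i(w)
+\E\big[|x^T\mathcal R_iw|^2\,\big|\,\mathcal F_i,x,w\big]\Big).
\]
The product $n_i(x)n_i(w)$ differs from a bounded quantity by a variable of $L^2$
norm $O(\theta_i)$. The second summand has $L^2$ norm $O(Kr_i^{-2}\theta_i^2)$, by
Minkowski's inequality, (10) and (12). So the sum of the conditional variances is
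at most $C\theta_j^2+S_2$, where $S_2\geq0$ and $\|S_2\|_{L^2}\le C\theta_j^3$.

Altogether $\E\one_j\Phi(|h|)\le C\E\Phi(\theta_j)+C\E\Phi(U)$ for a variable
$U\ge0$ with $\E U^4\le C\theta_j^6$. We have
\[
\Phi(\theta_j)\le C(\theta_j^8+\theta_j^4\omega^4),\qquad
\Phi(U)\le C(U^4+U^2\omega^2),\qquad\E\omega^4\le4K/N^2 .
\]
Therefore $\E\psi(|Z_j|)\le C(\theta_j^6+\theta_j^3\sqrt K/N)$. Summing over $j<k$
and applying (24) to $Z$, we get (23). \hfill$\square$

\medskip
From now on the functions of $s$ are evaluated at a centre $s_v$, unless stated
otherwise. By Cauchy's formula and Jensen's inequality, a bound on $D_k$ in $L^1$,
in $L^2$ or of the type (23) also holds for $\eta_k$ times the derivative at
$s_v$. Define
\[
M(v)=\eta\sum_{k<m}\one_k(\zeta_k'-\E_k\zeta_k').
\]

\head{Lemma 5.} {\it Let $r\ge C_0K^4$ and $K\eta^2\le1$. Then
$\E|M(v)|^2\le C(1+\eps)$, and there is a nonrandom $b_N(v)=O(K\eta)$ such that
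\[
z_m'\,r\,a_m=-M(v)+b_N(v)+O_{\E}(\delta),\qquad
\delta=\sqrt K\eta+\sqrt\eta+\eps^{1/8}+\eps.\tag{25}
\]}

\noindent{\it Proof.} We first differentiate (20) in $s=s_v$ and
$\tilde s=s_{\tilde v}$, and sum over $k$. The term $d_k$ contributes $O(K\eta^2)$
and $e_k$ contributes $O_{\E}(\eps)$. The terms in which a derivative falls on
$\beta\tilde\beta$ contribute $O(\eta^2N^{-1}\sum_k\eta_k^{-2})=O(\eta)$. Hence
\[
\eta^2\sum_{k<m}\one_k\Cov_k(\zeta_k',\tilde\zeta_k')
=\frac{2\beta\tilde\beta}r\sum_{k<m}\one_k\,z_k'\tilde z_k'\,
\eta^3\la G_k^2\tilde G_k^2\ra+O_{\E}(K\eta^2+\eta+\eps).\tag{26}
\]
Since $\one_k|\la G_k^2\tilde G_k^2\ra|\le C\eta_k^{-3}$, the choice
$\tilde v=\bar v$ gives the bound on $\E|M|^2$.

By (16), (17) and the Schwarz inequality, the event $\{T\le m\}$ contributes
$O(re^{-\sqrt r/C})=O(\eps)$ to each term of (25). So it suffices to prove (25) on
$\{T>m\}$, where all $\one_k$ equal 1.

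{\it Step 1: summation.} On this event Cauchy's formula gives
$|a_k'|\le C\theta_k/\eta_k$ and
$|\la G_k^3\ra|\le C(1+\theta_k\eta_k^{-2})$. In the notation of Lemma 1 we have
$1+\zeta_k=\beta(1+q)$, and so
\[
z_k'\Tr(\hat G-G_k)=-\frac{q'}{1+q}=-\beta-\frac{\zeta_k'}{1+\zeta_k}.
\]
Iterating $\hat G=G_{k+1}-\beta N^{-1}G_{k+1}\hat G$ three times, we find
\[
\Tr(G_{k+1}-\hat G)=\beta\la G_{k+1}^2\ra
+O\big(N^{-1}+\theta_k/(r_k\eta_k)\big).
\]
Now $z_k'=z_{k+1}'+\beta^2/N$ and $z_{k+1}'\la G_{k+1}^2\ra=1+a_{k+1}'$. Therefore
\[
Nz_{k+1}'a_{k+1}-Nz_k'a_k=-\frac{\zeta_k'}{1+\zeta_k}+(\beta a_{k+1})'
+O\big(N^{-1}+\theta_k/(r_k\eta_k)\big).
\]
We sum over $k$, using $a_0=0$ and $(\beta a_k)'=\E_k\zeta_k'$, and obtain
\[
z_m'\,r\,a_m=-M+\eta\sum_{k<m}\one_k
\Big(\zeta_k\zeta_k'-\frac{\zeta_k^2\zeta_k'}{1+\zeta_k}\Big)
+O(\eta+\theta_m).\tag{27}
\]
Note that $\theta_m\le\eps$.

{\it Step 2: a common bound for the errors.} Put
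\[
Y_k=|y_k|+\eta_k|y_k'|,\qquad U_k=u_k+Y_k,\qquad
\mathcal E_k=\one_kY_kU_k\min(1,U_k).
\]
Our hypotheses give $K/N\le\sqrt K/r$. By (16), and (20) with $\tilde s=\bar s$,
we have $\E\one_k|\zeta_k|^2\le C(\sqrt K+\eps)/r$ on $D_k$. This, (23) and the
bound $\E u_k^2\le CK/N$ imply
\[
\E\one_k\psi(Y_k)\le CK^{-3/2}\eps\,(rr_k)^{-1/2},\qquad
\E\one_kU_k^2\le C\sqrt K(1+\eps)/r.\tag{28}
\]
Considering $Y_k\le1$ and $Y_k>1$ separately, we see that
$\mathcal E_k\le C\one_k\psi(Y_k)^{1/4}U_k^{3/2}$. By H\"older's inequality,
$\E\mathcal E_k\le C\eps^{1/4}(1+\eps)^{3/4}r^{-7/8}r_k^{-1/8}$. Hence
\[
\sum_{k<m}\frac\eta{\eta_k}\,\E\mathcal E_k\le C(\eps^{1/4}+\eps).\tag{29}
\]

{\it Step 3: the cubic term.} The point $\sigma$ stays in a compact subset of
$\mathbb C\setminus\mathbb R$. So $(P,J)\mapsto\sigma P-\sigma^2J$ is a real-linear
bijection onto $\mathbb C$, bounded together with its inverse. In particular
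$|\zeta_k^\circ|\asymp u_k$. The preimage of $-1$ has $J=-|\sigma|^{-2}$. Thus,
for a small constant $c_1$, the event
$\mathcal A_k=\{|1+\zeta_k^\circ|<c_1\}$ forces $u_k\le C$ and $J_k\le-1/C$.

Given $x=x_{k+1}$, the variable $J_k$ is a centred sum of independent nonnegative
terms. Their second moments total at most $CK|x|^4/N$. The inequality
$e^{-t}\le1-t+t^2/2$ for $t\ge0$ and Chernoff's bound give
$\PP(\mathcal A_k)\le e^{-N/(CK)}$.

Choose a smooth function $F$ on $\mathbb C$ that equals $1/(1+\zeta)$ for
$|1+\zeta|\ge c_1$. Put
\[
\ell=\frac{\zeta_k'}{1+\zeta_k},\qquad
\ell^\circ=(\zeta_k^\circ)'F(\zeta_k^\circ),\qquad
\phi_k=(\zeta_k^\circ)^2\ell^\circ .
\]
Then $|\ell^\circ|\le C\min(1,u_k)$, and $|\ell|\le C/\eta_k$ by (15). Outside
$\mathcal A_k$ we have $|1+\zeta_k^\circ|\ge(1+u_k)/C$ and
\[
\ell-\ell^\circ=\frac{y_k'-y_k\ell}{1+\zeta_k^\circ}.
\]
There $\eta_k|\ell-\ell^\circ|\le CY_k/(1+u_k)$, and so
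$\eta_k|\ell|\le C\min(1,U_k)$. Writing
\[
\zeta_k^2\ell-\phi_k=y_k(\zeta_k+\zeta_k^\circ)\ell
+(\zeta_k^\circ)^2(\ell-\ell^\circ),
\]
we get $\one_k\eta_k|\zeta_k^2\ell-\phi_k|\le C\mathcal E_k$ outside
$\mathcal A_k$. On $\mathcal A_k$ the left side is at most
$C\one_k(1+Y_k^2)\le C(1+\mathcal E_k)$. Since $K\le N^{1/4}$, we have
$m\,e^{-N/(CK)}\le C\eps$. By (29), the cubic term in (27) may therefore be
replaced by $\phi_k$, with total error $O_{\E}(\delta)$.

{\it Step 4: passage to conditional means.} We decompose
\[
\zeta_k\zeta_k'-\phi_k=\big[y_k\zeta_k'+\zeta_k^\circ y_k'\big]
+\zeta_k^\circ(\zeta_k^\circ)'\big[1-\zeta_k^\circ F(\zeta_k^\circ)\big].
\]
The second summand is $O(u_k)$. So its martingale part contributes
$O(\sqrt K\eta)$ in $L^2$ to (27). The first summand is $O(Y_kU_k/\eta_k)$, and we
split it according to $U_k\le1$ or $U_k>1$. For $k<T$ we have
$Y_k^2U_k^2\le\mathcal E_k$ in the first case and $Y_kU_k=\mathcal E_k$ in the
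second. We estimate the two martingales in $L^2$ and in $L^1$ respectively. By
(29) they contribute $O_{\E}(\eps^{1/8}+\eps)$. Thus $\zeta_k\zeta_k'-\phi_k$ may
be replaced by its conditional expectation.

{\it Step 5: the conditional means are almost nonrandom.} By (20), on $D_k$,
\[
\E_k\zeta_k^2=d_k(s,s)+\beta^2a_k^2+2\beta^2\la G_k^2\ra/N+e_k(s,s).
\]
By (11), (16) and Cauchy's formula,
\[
\one_k\Big(\E_k\zeta_k\zeta_k'-\frac12\frac d{ds}d_k(s,s)\Big)
=O_{\E}\Big(\frac1{r_k}+\frac{\theta_k^{1/2}+\eps_k}{r_k\eta_k}\Big).
\]
After multiplication by $\eta$, these errors sum to
$O(\eta\log(2/\eta)+\theta_m^{1/2}+\eps)=O(\delta)$.

It remains to treat $\E_k\phi_k$. We have $\phi_k=\phi(P_k,J_k)$, where the smooth
function $\phi$ satisfies
\[
|\phi|\le C(|P|+|J|)^2,\qquad|\partial_J\phi|\le C(|P|+|J|),\qquad
|\partial_J^2\phi|\le C .
\]
In particular $|\E\phi_k|\le CK/N$. For $\nu\le k$, the variable
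$J^{(\nu)}=J_k-\chi_\nu(x^Tx_\nu)^2$ does not involve $x_\nu$, and its second
moment is $O(K/N)$. Taylor's formula and (9) give
\[
\E_k\phi_k-\E_k\phi(P_k,J^{(\nu)})=\chi_\nu x_\nu^TAx_\nu+O(K/N^2),\qquad
A=\E_k\big[\partial_J\phi(P_k,J^{(\nu)})\,xx^T\big].
\]
The matrix $A$ is independent of $x_\nu$. From $\E|x^TBx|^2\le2\|B\|_2^2/N$ we get,
by duality, $\E\|A\|_2^2\le CK/N^2$, and then $\E|x_\nu^TAx_\nu|^2\le CK/N^3$. The
Efron--Stein inequality yields $\Var(\E_k\phi_k)\le CK/N^2$. So replacing every
$\E_k\phi_k$ by $\E\phi_k$ costs $O_{\E}(\sqrt K\eta)$. This proves (25) with
\[
b_N=\eta\sum_{k<m}\Big(\frac12\frac d{ds}d_k(s,s)-\E\phi_k\Big)=O(K\eta).
\tag*{$\square$}
\]

\head{Proof of Theorem 2.} Under (5), Lemma 5 applies for large $N$, and
$\delta\to0$. Since $\E M=0$,
\[
\Gamma_N(v)=-M(v)/z_m'(s_v)+O_{\E}(\delta).
\]
The same holds with the centring $g$ in place of $\E g_N$, with the additional
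error $O(K\eta)$.

We use the martingale central limit theorem \cite[Corollary 3.1]{HH}: a real
martingale array is asymptotically Gaussian if it satisfies the Lindeberg
condition and the sum of its conditional variances tends in probability to a
constant. We apply it to real linear combinations of the real and imaginary parts
of $M(v)/z_m'(s_v)$, $v\in\Omega$.

We have $\eta|\zeta_k'|\le C\eta u_k+(r/r_k)Y_k$. By Jensen's inequality and (28),
\[
\sum_{k<m}\E\one_k\psi\big(\eta|\zeta_k'-\E_k\zeta_k'|\big)
\le C\sum_{k<m}\Big(\eta^2\E u_k^2+\frac{r^2}{r_k^2}\E\one_k\psi(Y_k)\Big)
\le C(K\eta^2+\eps)\to0 .
\]
Since $t^2\le(1+t_0^{-2})\psi(t)$ for $t\ge t_0$, the Lindeberg condition holds.

To find the covariance we divide (26) by $z_m'\tilde z_m'$ and work on $\{T>m\}$.
Put $t=(m-k)/r$. The terms with $t>L$ contribute $O(L^{-2})$. For $t\le L$ we have,
uniformly,
\[
z_k'/z_m'\to1,\qquad\la G_k\ra-s\to0,\qquad\eta\la G_k^2\ra\to0,\qquad
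\eta^3\la G_k^4\ra\to0,
\]
the last two by Cauchy's formula. This shows that the limit is zero for
$\tilde v=v$. For $\tilde v\ne v$ we use
\[
\la G_k^2\tilde G_k^2\ra
=\frac{\la G_k^2\ra+\la\tilde G_k^2\ra}{(z_k-\tilde z_k)^2}
-2\,\frac{\la G_k\ra-\la\tilde G_k\ra}{(z_k-\tilde z_k)^3},\qquad
z_k-\tilde z_k=\eta\,[v-\tilde v+t(\tilde\beta-\beta)] .
\]
If $v$ and $\tilde v$ lie in the same half-plane, then $s-\tilde s\to0$ and the
limit is again zero. Otherwise $v-\tilde v$ and
$\tilde\beta-\beta=\beta\tilde\beta(s-\tilde s)$ have imaginary parts of the same
sign, bounded away from zero. The sum in (26) is then a Riemann sum, and letting
$N\to\infty$ and then $L\to\infty$ gives
\[
\int_0^\infty\frac{-4(\tilde\beta-\beta)\,dt}
{[v-\tilde v+t(\tilde\beta-\beta)]^3}=-\frac2{(v-\tilde v)^2}.
\]
This proves (a), and the first assertion of (c).

For (b) we need a bound on smaller scales. Let $\lambda'\in\mathcal I$ and
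$0<\eta'\le\eta$. Then
\[
N\eta'\,\E\big|g_N(\lambda'+i\eta')-\E g_N(\lambda'+i\eta')\big|
\le C\big(1+K^3(N\eta')^{-1/2}\big).\tag{30}
\]
Indeed, this follows from Lemma 5 if $N\eta'\ge C_0K^4$, and from (17) otherwise.
If $K\eta\le1$, the same bound holds with the centring $g$. Extend $\Gamma_N$ and
$\Gamma$ to the lower half-plane by conjugation. By (30), for bounded real part of
$v$ and $0<|\im v|\le1$,
\[
\E|\Gamma_N(v)|\le C|\im v|^{-3/2}.
\]

Put $f_*(t+iy)=(f(t)+iyf'(t))\chi_0(y)$, where $\chi_0$ is smooth, even, supported
in $[-1,1]$ and equal to 1 near 0. Then $|\bar\partial f_*(v)|\le C|\im v|$. The
Helffer--Sj\"ostrand formula gives
\[
L_N(f)-\E L_N(f)=\frac1\pi\int_{\mathbb C}\bar\partial f_*(v)\,\Gamma_N(v)\,d^2v .
\]
The strip $|\im v|<y_0$ contributes $O_{\E}(\sqrt{y_0})$. Outside it, Cauchy's
formula bounds $\E|\partial_v\Gamma_N|$ uniformly in $N$, so Riemann sums
approximate the integral in $L^1$, uniformly in $N$. By (a), the limit is the
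Gaussian variable $\pi^{-1}\int\bar\partial f_*\,\Gamma\,d^2v$.

To compute its variance, let $\hat f(p)=\int f(t)e^{ipt}dt$. For $v,\tilde v$ in
the upper half-plane,
\[
-\frac2{(v-\bar{\tilde v})^2}=2\int_0^\infty p\,e^{ip(v-\bar{\tilde v})}dp,
\]
and Green's formula gives
$\int_{\im v>0}\bar\partial f_*(v)\,e^{ipv}d^2v=\hat f(p)/(2i)$. Hence the variance
is $\pi^{-2}\int_0^\infty p|\hat f(p)|^2dp$, which equals (7) by Plancherel's
theorem. The same argument with the centring $g$ completes the proof of (c).
\hfill$\square$

\head{Proof of Theorem 3.} Put $p=\gamma/(N\eta^2)$, so that $p\to0$. Let each
$\xi_\mu$ be zero with probability $p$, and otherwise centred Gaussian with
covariance $(1-p)^{-1}I$. Then
\[
\Var(\xi_\mu^TA\xi_\mu)=\frac{2\Tr A^2+p(\Tr A)^2}{1-p}.
\]
So (3) holds with $K=(2+pN)/(1-p)$, and $K\eta^2\to\gamma$.

Given the number $n$ of nonzero vectors, $(1-p)H$ is the Gaussian ensemble (2)
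with $n$ terms. Put $\lambda'=(1-p)\lambda$, $\eta'=(1-p)\eta$ and
\[
A_N(n)=N\eta'\int f(t)\,\varrho_{n/N}(\lambda'+\eta't)\,dt .
\]
Theorem 2(c) with $K=2$ applies along every sequence with $n/N\to c$. Hence the
conditional law of $L_N(f)-A_N(n)$ tends to the centred Gaussian law with variance
$V(f)$, uniformly for $|n-\E n|\le N^{2/3}$. This range has probability tending to
1, and in it
\[
A_N(n)-A_N(\E n)=\eta\,(n-\E n)
\Big(\frac{\partial\varrho_c(\lambda)}{\partial c}\int f(t)\,dt+o(1)\Big).
\]
The binomial variable $n$ has variance $mp(1-p)\sim c\gamma\eta^{-2}\to\infty$. So
$\eta(n-\E n)$ is asymptotically Gaussian with variance $c\gamma$. Since it is a
function of $n$, it is asymptotically independent of $L_N(f)-A_N(n)$. This gives
the stated limit for $L_N(f)-A_N(\E n)$. Finally, by (4),
$\partial\varrho_c(\lambda)/\partial c$ is a positive multiple of $\lambda+1-c$.
\hfill$\square$

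\end{document}
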